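# The Optimal Approximation Factor of Distributionally Robust PAC Learning under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributionally robust PAC learning when an adversary may reweight the instances within an $f$-divergence ball but cannot change the conditional law of the label. No regularity of the data distribution is assumed. Under every Cressie–Read ball of positive radius, vanishing robust excess risk is then impossible for any binary class with two hypotheses that disagree at infinitely many points.

We determine what is possible instead. For every VC class, one randomized predictor has robust risk at most $\frac{1+\sqrt2}{2}\,\mathrm{OPT}+o(1)$, simultaneously for all divergences of superlinear growth and all radii. This constant is optimal for every Kullback–Leibler ball of positive radius. For deterministic predictors the optimal constant is $2$. The binary result is a case of a formula for the optimal constant of any continuous bounded loss, which gives $\frac12\bigl(1+\sqrt{\min\{K,4\}}\bigr)$ for $K$ classes and $4$ for the squared loss.

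For Cressie–Read order $k>1$, every factor above the binary constant is attained at the realizable sample complexity, up to a logarithm. Finally, if instances can be labeled repeatedly, the factor drops to $1$, at the label cost of the joint-shift model up to logarithms.

## 1 Introduction

Aigner-Horev, Rosenberg, and Weiss (2026) determined the sample complexity of robust classification when the *joint* law of instance and label ranges over a Cressie–Read ball. In that model the adversary can reweight a classifier's mistakes directly. The robust risk is therefore a monotone function of the ordinary error, and ordinary empirical risk minimization (ERM) already minimizes the empirical robust risk (Hu et al., 2018).

In many applications the population changes while the mechanism producing the labels stays fixed. This is *covariate shift* (Shimodaira, 2000). Here two classifiers with equal error can differ greatly in robustness. One may spread its mistakes evenly, while the other always fails on a small subpopulation. Existing guarantees for the worst case over a divergence ball assume that the conditional loss is smooth or can be estimated by regression. The PAC model grants neither assumption.

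We ask what can be guaranteed under covariate shift from the complexity of the hypothesis class alone, and whether any learner does better than ERM.

*Notation.* The symbols $\lesssim$ and $\asymp$ hide constants that depend only on their subscripts, and $C$ denotes a universal constant. Tildes hide polylogarithmic factors. We write $\Delta(S)$ for the probability measures on $S$, $z_+=\max\{z,0\}$, $k_\star=k/(k-1)$, and
$$\Gamma_n=d\log(2en/d)+\log(8/\delta).$$

### 1.1 Robust PAC Learnability under Covariate Shift: Problem Setup

Let $\mathcal X$ be a measurable space with measurable singletons. Let the labels $\mathcal Y$ and the actions $\mathcal A$ be compact metric spaces, and let $\ell:\mathcal A\times\mathcal Y\to[0,1]$ be continuous. We extend $\ell$ to $\Delta(\mathcal A)\times\Delta(\mathcal Y)$ by taking expectations. In $K$-class classification, $\mathcal A=\mathcal Y$ has $K$ elements and $\ell(a,y)=\mathbb 1[a\ne y]$.

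A *predictor* is a measurable map $g:\mathcal X\to\Delta(\mathcal A)$. It is *deterministic* if its values are point masses. A hypothesis class $\mathcal H$ consists of deterministic predictors. Its *dimension* is the VC dimension of the sets
$$\{(x,y,u):u<\ell(h(x),y)\},\qquad h\in\mathcal H. \tag{1}$$
For binary classification this is $\mathrm{VC}(\mathcal H)$. We adopt the usual measurability conventions of VC theory.

A *ball* $\mathcal U=(f,\rho)$ consists of a radius $\rho\ge0$ and a lower semicontinuous convex function $f:[0,\infty)\to[0,\infty]$ with $f(1)=0$ and $f(t)/t\to\infty$. The Cressie–Read ball of order $k>1$ has $f(t)=(t^k-kt+k-1)/(k(k-1))$. Order $k=1$ is the Kullback–Leibler (KL) ball, with $f(t)=t\log t-t+1$. Worst-case subpopulations of mass $\alpha$ correspond to $f=0$ on $[0,1/\alpha]$ and $f=\infty$ elsewhere.

For a law $P$ on $\mathcal X\times\mathcal Y$, let $\eta(x)$ be the law of $Y$ given $X=x$. The conditional loss and the robust risk of $g$ are
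$$e_g(x)=\ell(g(x),\eta(x)),\qquad 
\mathcal R_{\mathcal U}(g;P)=\sup\Bigl\{\mathbb E_{Q}\,e_g(X):Q\ll P_X,\ \mathbb E_{P_X}f\bigl(\tfrac{dQ}{dP_X}\bigr)\le\rho\Bigr\}.$$

**Definition 1.** Let $c\ge1$. The class $\mathcal H$ is *$c$-learnable* under $\mathcal U$ if, for all $\varepsilon,\delta\in(0,1)$, there are a sample size $n$ and a learner with the following property. For every $P$, its output $\hat g$ on $n$ independent examples satisfies
$$\mathcal R_{\mathcal U}(\hat g;P)\le c\inf_{h\in\mathcal H}\mathcal R_{\mathcal U}(h;P)+\varepsilon$$
with probability at least $1-\delta$. The least such $n$ is the sample complexity. The infimum of all such $c$ is denoted $c_{\mathcal U}(\mathcal H)$, or $c^{\det}_{\mathcal U}(\mathcal H)$ if $\hat g$ must be deterministic.

### 1.2 Relevant Prior Results

For joint shift and $k>1$, Aigner-Horev et al. (2026) extend and sharpen Zhou and Liu (2023). They show that the realizable and agnostic sample complexities are, up to logarithms, $d+\log(1/\delta)$ times
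$$\Psi^{\rm real}=\max\Bigl\{\frac1\varepsilon,\frac{\rho^{1/(k-1)}}{\varepsilon^{k_\star}}\Bigr\}
\qquad\text{and}\qquad
\Psi^{\rm agn}=\max\Bigl\{\frac1{\varepsilon^2},\frac{\rho^{1/(k-1)}}{\varepsilon^{\max\{k_\star,2\}}}\Bigr\},$$
respectively.

Duchi, Hashimoto, and Namkoong (2023) study the covariate-shift objective. Their main procedure assumes a Lipschitz conditional loss, and both their upper and lower bounds deteriorate with the ambient dimension. They also consider estimation from replicated labels. Subbaswamy, Adams, and Saria (2021) and Li, Namkoong, and Xia (2021) evaluate the objective by first fitting the conditional loss.

Other work restricts the shifts. Hu et al. (2018) reweight finitely many groups. Haghtalab, Jordan, and Zhao (2022) and Zhang et al. (2024) treat finitely many distributions. Kim et al. (2022) use multicalibration to handle likelihood ratios from a prescribed class. A divergence ball, in contrast, contains likelihood ratios of unbounded complexity.

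### 1.3 Main Results: Abridged Formulations

Write $\operatorname{diam}\mathcal H=\sup_{h,h'\in\mathcal H}|\{x:h(x)\ne h'(x)\}|$. It is infinite for thresholds and halfspaces, for example.

**Theorem 2 (Main result: abridged formulation).** *Let $\mathcal H$ be a binary class with $|\mathcal H|\ge3$ and $\mathrm{VC}(\mathcal H)=d$. Let $\mathcal U$ be a Cressie–Read ball with $k\ge1$ and $\rho>0$.*

1. *If $\operatorname{diam}\mathcal H<\infty$, then $\mathcal H$ is $1$-learnable. If $d=\infty$, then $c_{\mathcal U}(\mathcal H)=\infty$.*
2. *In every other case,*
$$1<c_{\mathcal U}(\mathcal H)\le\frac{1+\sqrt2}{2},\qquad c^{\det}_{\mathcal U}(\mathcal H)\le2.$$
*Both upper bounds are equalities for $k=1$ and every $\rho>0$. For $k>1$, both are attained in the limit $k\downarrow1$ and in the limit $\rho\to\infty$.*
3. *Let $d<\infty$, $k>1$ and $c>(1+\sqrt2)/2$. For small $\varepsilon$ and $\delta$, the sample complexity of $c$-learning is $\tilde\Theta_{k,c}\bigl(\Psi^{\rm real}(d+\log(1/\delta))\bigr)$.*
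4. *Let $d<\infty$ and $k>1$. If sampled instances may be labeled repeatedly and independently, a proper learner attains factor $1$ with $\tilde O_k\bigl(\Psi^{\rm agn}(d+\log(1/\delta))\bigr)$ labels in total.*

The full results apply to every loss of Section 1.1.

| Loss | Predictors | Optimal factor |
|---|---|---|
| $0$–$1$, any $K\ge2$ | deterministic | $2$, attained by ERM |
| $0$–$1$, $K=2$ | randomized | $(1+\sqrt2)/2\approx1.207$ |
| $0$–$1$, $K=3$ | randomized | $(1+\sqrt3)/2\approx1.366$ |
| $0$–$1$, $K\ge4$ | randomized | $3/2$ |
| squared loss on $[0,1]$ | randomized | $4$ |

*Table 1. Each factor is achievable for every ball and every class of finite dimension. For rich classes (Section 3.2), it is optimal under every KL ball of positive radius.*

#### 1.3.1 Our Approach: An Overview

On a region too large for instances to repeat, a sample reveals only the average label law $p$. A small hidden part of the region may have any other label law $\eta$. A strong adversary then charges an action $a$ roughly $\max\{\ell(a,\eta),\ell(a,p)\}$, while charging the learner's mixed action $g$ at least $\ell(g,\eta)$. The best ratio the learner can secure in this one-region game is a constant $c_\ell$.

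This simple obstruction turns out to be the only one. By the minimax theorem, the maximum can be replaced by a convex combination of $\ell(a,\eta)$ and $\ell(a,p)$. If $p$ is a forecast calibrated against a hypothesis $h$, the second term behaves like a conditional expectation of the first. Averaging never increases robust risk, so the factor $c_\ell$ follows without any estimate of the robust risk itself. Only one-sided, multiplicative calibration is needed, and this gives the fast rate.

*Organization.* Section 2 develops the comparison of robust risks and computes $c_\ell$. Section 3 states the learning results, and Section 4 relates them to earlier work. Proofs are in Appendices A and B.

## 2 Loss Inflation

### 2.1 General Loss Inflation

For a $[0,1]$-valued random variable $Z$, put
$$\mathcal R(Z)=\sup\{\mathbb E[WZ]:W\ge0,\ \mathbb EW=1,\ \mathbb Ef(W)\le\rho\}.$$
By Jensen's inequality, $W$ may be taken to be a function of $Z$. Hence $\mathcal R(Z)$ depends only on the law of $Z$, and $\mathcal R_{\mathcal U}(g;P)=\mathcal R(e_g(X))$.

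Let $\mathcal Q(p)=\mathcal Q_{\mathcal U}(p)$ be the value of $\mathcal R$ at a Bernoulli$(p)$ variable, with $\mathcal Q(p)=1$ for $p\ge1$. This is the event-inflation map of Aigner-Horev et al. (2026). Superlinear growth of $f$ gives $\mathcal Q(p)\to0$ as $p\to0$.

We use the following facts from their Sections 2 and 4, for $\rho>0$. For $k>1$, $\mathcal Q(p)=1$ when $p\ge p_c=(1+k(k-1)\rho)^{-1/(k-1)}$. For $0<p<p_c$, the value $q=\mathcal Q(p)$ satisfies
$$\frac{q^k}{p^{k-1}}+\frac{(1-q)^k}{(1-p)^{k-1}}=1+k(k-1)\rho,\qquad q\asymp_k p+\rho^{1/k}p^{1/k_\star}. \tag{2}$$
For $k=1$,
$$\mathcal Q(p)\sim\rho/\log(1/p)\qquad(p\downarrow0). \tag{3}$$

Conditional losses are not indicators, so we compare them through their tail integrals. Let $Z^*$ be the decreasing rearrangement of $Z$ on $[0,1]$. For $\alpha\in[0,1]$, the following expressions are standard and equal (see Rockafellar and Uryasev, 2000):
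$$T_Z(\alpha)=\int_0^\alpha Z^*=\sup_{0\le V\le1,\ \mathbb EV\le\alpha}\mathbb E[VZ]=\min_{\theta\in[0,1]}\bigl\{\alpha\theta+\mathbb E(Z-\theta)_+\bigr\}. \tag{4}$$

**Lemma 3 (Comparison).** *Let $Z,Z',Z''$ take values in $[0,1]$, and let $a,b,r\ge0$.*

1. *If $T_Z\le aT_{Z'}+bT_{Z''}$, then $\mathcal R(Z)\le a\mathcal R(Z')+b\mathcal R(Z'')$.*
2. *If $T_Z\le aT_{Z'}+r$, then $\mathcal R(Z)\le a\mathcal R(Z')+\mathcal Q(r)$. The hypothesis holds with $r=\mathbb E(Z-aZ')_+$. In particular, $|\mathcal R(Z)-\mathcal R(Z')|\le\mathcal Q(\mathbb E|Z-Z'|)$.*
3. *Replacing $Z$ by a conditional expectation increases neither $T_Z$ nor $\mathcal R(Z)$.*
4. *For every event $B$ of positive probability,*
$$\mathcal Q(\mathbb P(B))\,\mathbb E[Z\mid B]\le\mathcal R(Z)\le\int_0^1\mathcal Q(\mathbb P(Z>s))\,ds.$$

### 2.2 The Constant of a Loss

**Definition 4.** Let $c_\ell$ be the infimum of all $c\ge1$ with the following property. For every finitely supported $p\in\Delta(\mathcal Y)$ there is $g_p\in\Delta(\mathcal A)$ such that
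$$\ell(g_p,\eta)\le c\max\{\ell(a,\eta),\ell(a,p)\} \tag{5}$$
for all $a\in\mathcal A$ and all finitely supported $\eta\in\Delta(\mathcal Y)$.

When $c_\ell$ is finite, the infimum is attained, because $\Delta(\mathcal A)$ is weakly compact.

**Proposition 5.** *For $K$-class classification with $K\ge2$,*
$$c_\ell=\frac{1+\sqrt{\min\{K,4\}}}{2}.$$
*For $\ell(a,y)=(a-y)^2$ on $[0,1]$, $c_\ell=4$.*

For two classes the rule $g_p$ is explicit. If the likelier label has probability $u$ under $p$, predict the other label with probability $(1-c_\ell u)_+$.

## 3 Learnability and Sample Complexity Analysis

### 3.1 Upper Bounds

**Theorem 6 (One predictor for all balls).** *Let $c_\ell<\infty$, let $\mathcal H$ have dimension at most $d$, and let $n\ge d\ge1$ and $\gamma,\delta\in(0,1)$. There is a learner using $2n$ examples such that, for every $P$, with probability at least $1-\delta$,*
$$\mathcal R_{\mathcal U}(\hat g;P)\le(1+\gamma)\,c_\ell\inf_{h\in\mathcal H}\mathcal R_{\mathcal U}(h;P)+\mathcal Q_{\mathcal U}\Bigl(\frac{Cc_\ell\Gamma_n}{\gamma n}\Bigr)$$
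*holds for all balls $\mathcal U$ simultaneously.*

Taking $\gamma=\varepsilon/(2c_\ell)$ shows that $\mathcal H$ is $c_\ell$-learnable under every ball.

**Proposition 7 (ERM).** *In $K$-class classification, with probability at least $1-\delta$, every ERM $\hat h$ on $n\ge d$ examples satisfies*
$$\mathcal R_{\mathcal U}(\hat h;P)\le2\inf_{h\in\mathcal H}\mathcal R_{\mathcal U}(h;P)+\mathcal Q_{\mathcal U}\bigl(C\sqrt{\Gamma_n/n}\bigr).$$

### 3.2 Lower Bounds

Call $\mathcal H$ *rich* if, for every finite $\mathcal A_0\subseteq\mathcal A$ and every $N$, there are $N$ instances, an *anchor* $(x_0,y_0)$ at a further instance, and hypotheses $h_a$, $a\in\mathcal A_0$, such that $h_a=a$ on the $N$ instances and $\ell(h_a(x_0),y_0)=0$. In classification, the labels may be permuted separately at each instance. Multiclass linear classifiers on $\mathbb R^2$ are rich, as are affine functions on $\mathbb R^2$ clipped to $[0,1]$.

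**Theorem 8 (Optimality of the constant).** *Let $\mathcal H$ be rich, $m\ge1$ and $1\le c<c_\ell$. There are $\alpha,\kappa\in(0,1)$, depending only on $\ell,m,c$, with the following property. If*
$$\mathcal Q_{\mathcal U}(\alpha\mu)\ge(1-\kappa)\,\mathcal Q_{\mathcal U}(\mu)\quad\text{for some }\mu\in(0,1], \tag{6}$$
*then $\mathcal H$ is not $c$-learnable under $\mathcal U$, even if every sampled instance comes with $m$ independent labels. For classification with deterministic predictors, the same holds for every $1\le c<2$.*

By (3), every KL ball of positive radius satisfies (6), whatever $\alpha$ and $\kappa$ are. The learner is allowed to know the ball. A much weaker condition already excludes factor $1$.

**Proposition 9.** *Let $\mathcal H$ be binary with $\operatorname{diam}\mathcal H=\infty$. If $\mathcal Q_{\mathcal U}(\beta)>2\beta$ for some $\beta$, then $c_{\mathcal U}(\mathcal H)>1$.*

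### 3.3 A Prescribed Ball

For an arbitrary fixed ball, the worst-case factor has a variational description. Let $\mathcal A$ and $\mathcal Y$ be finite, and let $\nu$ be a finitely supported law on $\Delta(\mathcal Y)$. A *refinement* of $\nu$ is a finitely supported random triple $(p,a,\eta)\in\Delta(\mathcal Y)\times\mathcal A\times\Delta(\mathcal Y)$ with
$$p\sim\nu,\qquad\mathbb E[\eta\mid p,a]=p.$$
Let $c_{\ell,\mathcal U}$ be the infimum of all $c\ge1$ such that every $\nu$ admits a map $\varphi:\operatorname{supp}\nu\to\Delta(\mathcal A)$ with
$$\mathcal R\bigl(\ell(\varphi(p),\eta)\bigr)\le c\,\mathcal R\bigl(\ell(a,\eta)\bigr)\quad\text{for all refinements of }\nu. \tag{7}$$

**Theorem 10 (Every ball).** *For finite $\mathcal A,\mathcal Y$ and every ball $\mathcal U$, the supremum of $c_{\mathcal U}(\mathcal H)$ over all instance spaces and all classes of finite dimension equals $c_{\ell,\mathcal U}$.*

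The proof shows that post-processing a multicalibrated forecast attains this factor.

### 3.4 Repeated Labels

We prove the last result in a more general model. An *environment* $E$ is drawn from an unknown law and carries its own distribution $P_E$ on $\mathcal X\times\mathcal Y$. The adversary reweights environments, so the robust risk of $h$ is $\mathcal R(e_h(E))$, where $e_h(E)=\mathbb E_{P_E}\ell(h(X),Y)$. The learner may draw several independent examples from each sampled environment.

Covariate shift with repeated labels is the case $E=X$. Joint shift is the case $E=(X,Y)$. Group shift, with any number of groups, is also included.

**Theorem 11 (Factor one).** *Let $\mathcal H$ have dimension at most $d$, and let $n\ge d\ge1$. For every ball $\mathcal U$ there is a proper learner that draws at most $n$ examples, nonadaptively, and whose robust excess risk is at most*
$$32\int_0^1\mathcal Q_{\mathcal U}(r/s^2)\,ds,\qquad r=\frac{C\,\Gamma_n\log^4(en)}{n},$$
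*with probability at least $1-\delta$. For Cressie–Read order $k>1$, this is at most $\varepsilon$ for some $n=\tilde O_k\bigl(\Psi^{\rm agn}(d+\log(1/\delta))\bigr)$.*

When $E=(X,Y)$, repetitions carry no information. The lower bound of Aigner-Horev et al. (2026) therefore shows that, for binary classification with deterministic outputs, this rate is optimal in the environment model up to logarithms.

## 4 Comparison with Prior Work and Remaining Questions

Under joint shift, finite VC dimension gives factor $1$, and ERM attains it. Under KL covariate shift, finite VC dimension gives exactly $(1+\sqrt2)/2$ for the classes of Theorem 2(2), while no deterministic predictor improves on ERM's factor $2$. The failure of factor $1$ is in keeping with the dimension-dependent lower bound of Duchi et al. (2023). To our knowledge, the optimal constants and their distribution-free attainment are new.

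Several ingredients come from earlier work. Multicalibration is due to Hébert-Johnson et al. (2018), and post-processing one forecast for many objectives is the idea behind omnipredictors (Gopalan et al., 2022). Lemma 13 is the exponential-potential and minimax method of online multicalibration (Gupta et al., 2022). Theorem 11 uses multilevel Monte Carlo (Giles, 2008), which Levy et al. (2020) applied to robust optimization. The fact that $m$ labels reveal only $m$ moments underlies Tian, Kong, and Valiant (2017). Enlarging the set of allowed outputs is also known to improve optimal constants under malicious noise (Cesa-Bianchi et al., 1999) and in density estimation (Bousquet, Kane, and Moran, 2019).

Three questions remain. For fixed $k>1$ and $\rho$, we have no closed form for $c_{\ell,\mathcal U}$. We do not determine the sample complexity at the endpoint $c=c_\ell$. Finally, our learners enumerate a cover of $\mathcal H$, and we make no claim of computational efficiency.

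## Appendix A. Supplementary Material for Section 2

### A.1 Proof of Lemma 3

For a feasible $W$, formula (4) gives
$$\mathbb E[WZ]=\int_0^\infty\mathbb E\bigl[Z\,\mathbb 1[W>s]\bigr]ds\le\int_0^\infty T_Z(\mathbb P(W>s))\,ds .$$
With $Z'$ in place of $Z$, the last integral equals $\int_0^1W^*Z'^*$. This is at most $\mathcal R(Z')$, because $W^*$ is feasible on $[0,1]$. The same holds for $Z''$, which proves part 1.

Since $T_Z(\alpha)\le\alpha$, the hypothesis of part 2 gives $T_Z(\alpha)\le aT_{Z'}(\alpha)+\min\{\alpha,r\}$. The last term is the tail integral of a Bernoulli$(\min\{r,1\})$ variable, so part 1 applies. The stated value of $r$ comes from the supremum in (4).

Part 3 follows from Jensen's inequality in the minimum in (4), and from part 1. For part 4, condition on $\{B,B^c\}$ to get the first inequality, and write $Z=\int_0^1\mathbb 1[Z>s]\,ds$ to get the second. ∎

### A.2 Proof of Proposition 5

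Consider the $0$–$1$ loss, and put $b=\min_jg_j$. We claim that (5) is equivalent to
$$p_jg_j+(1-p_j)b\ge1-c(1-p_j)\qquad\text{for all }j. \tag{8}$$
For necessity, take $a=j$ and $\eta=p_j\delta_j+(1-p_j)\delta_{j'}$, where $g_{j'}=b$. For sufficiency, let $v=\min\{\eta_j,p_j\}$. Then $\ell(g,\eta)\le1-vg_j-(1-v)b$, and the right side of (5) is $c(1-v)$. The required inequality is affine in $v$. It holds at $v=0$, and at $v=p_j$ by (8).

We also use the identity
$$(c-1)(1-u)-(1-cu)(Ku-1)=cKu^2-(K+2c-1)u+c. \tag{9}$$
For $c=(1+\sqrt K)/2$, its right side equals $c(\sqrt Ku-1)^2\ge0$.

*Upper bound for $K\le4$.* Let $c=(1+\sqrt K)/2$ and order the labels so that $p_1\ge p_2\ge\cdots$. Put $b=(1-c(1-p_2))_+$, so that $b\le1-c/2\le1/K$. Take $g_j=b$ for $j\ge2$ and $g_1=1-(K-1)b$. Condition (8) is immediate for $j\ge2$. For $j=1$ it reads
$$b(Kp_1-1)\le(c-1)(1-p_1).$$
This is trivial if $b=0$. Otherwise $b\le1-cp_1$, and it follows from (9).

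*Upper bound for $K\ge4$.* With $c=3/2$, it suffices that $g_j\ge3/2-1/(2p_j)$ whenever $p_j>1/3$. Each of these requirements is at most $1$, and there are at most two of them. If there are two, their sum is $3-\frac12(1/p_1+1/p_2)\le1$. So a suitable $g$ exists.

*Lower bound.* Let $K'=\min\{K,4\}$, $u=1/\sqrt{K'}\ge1/2$ and $p=(u,1-u,0,\dots,0)$. Suppose that $g$ satisfies (8). The case $j=2$ gives $s:=(1-u)g_2+ub\ge1-cu$. Since $g_1\le1-g_2-(K'-2)b$,
$$ug_1+(1-u)b\le u-(K'u-1)s-(g_2-b)\bigl[u-(K'u-1)(1-u)\bigr].$$
The bracket is nonnegative, because $0\le K'u-1\le1$ and $u\ge1-u$. The case $j=1$ therefore gives
$$1-c(1-u)\le u-(K'u-1)(1-cu).$$
By (9) with $K'$, this says $2c(1-u)\ge(K'-1)u$, that is, $c\ge(1+\sqrt{K'})/2$.

*Squared loss.* Take $g_p=p$. The inequality $(z-y)^2\le2(z-a)^2+2(a-y)^2$ gives (5) with $c=4$. Conversely, let $p=\delta_0$. The choice $a=0$, $\eta=\delta_0$ forces $g_p=\delta_0$. The choice $a=1/2$, $\eta=\delta_1$ then forces $c\ge4$. ∎

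## Appendix B. Supplementary Material for Section 3

### B.1 Covers and Forecasts

We use the relative VC inequality (Boucheron, Bousquet, and Lugosi, 2005, Theorem 5.1) in the following form. Suppose a family of sets has at most $S$ traces on any $2N$ points. Then, with probability at least $1-\delta$, every member $B$ satisfies
$$|P_N(B)-P(B)|\lesssim\sqrt{\frac{P(B)\log(8S/\delta)}N}+\frac{\log(8S/\delta)}N, \tag{10}$$
where $P_N$ is the empirical law of $N$ independent draws.

**Lemma 12 (Cover).** *From $n\ge d$ examples one can select $\mathcal F\subseteq\mathcal H$ with $|\mathcal F|\le(en/d)^d$ such that, with probability at least $1-\delta/2$, each $h\in\mathcal H$ has some $h'\in\mathcal F$ with $\mathbb E|e_h-e_{h'}|\lesssim\Gamma_n/n$.*

*Proof.* Attach an independent uniform $u\in[0,1]$ to each example, and keep one hypothesis for each trace of the sets (1). If $h'$ represents $h$, the symmetric difference of their sets has empirical measure zero. Its probability is $\mathbb E|\ell(h(X),Y)-\ell(h'(X),Y)|\ge\mathbb E|e_h-e_{h'}|$. Apply (10) to the symmetric differences. ∎

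**Lemma 13 (Forecasting).** *Let $\mathcal Y$ and $G\subset\Delta(\mathcal Y)$ be finite. Let $\zeta_1,\dots,\zeta_M:\mathcal X\times G\times\mathcal Y\to\mathbb R$ be measurable tests with finitely many values. Suppose that, for every $x$ and $\eta\in\Delta(\mathcal Y)$, some $p\in G$ satisfies*
$$\mathbb E_{y\sim\eta}\,e^{\zeta_j(x,p,y)}\le e^{1/n}\qquad\text{for all }j.$$
*Then there are maps $\pi_t:\mathcal X\to\Delta(G)$, each depending only on the first $t-1$ examples, such that*
$$\sum_{t=1}^n\mathbb E_{p\sim\pi_t(x_t)}\zeta_j(x_t,p,y_t)\le1+\log M\qquad\text{for all }j.$$

*Proof.* Let $w_{t,j}$ be the exponential of the sum of the first $t-1$ terms. By the hypothesis and the minimax theorem, for each $x$ there is $\pi_t(x)$ with
$$\sum_jw_{t,j}\,\mathbb E_{p\sim\pi_t(x)}e^{\zeta_j(x,p,y)}\le e^{1/n}\sum_jw_{t,j}\qquad\text{for all }y.$$
Only finitely many games occur as $x$ varies, so $\pi_t$ can be chosen measurable. Jensen's inequality now gives $\sum_jw_{n+1,j}\le eM$. ∎

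Given the sample, the *averaged forecast* is obtained by drawing $t$ uniformly from $\{1,\dots,n\}$, a fresh $(X,Y)\sim P$, and $p\sim\pi_t(X)$. Thus $p$ and $Y$ are conditionally independent given $X$.

### B.2 Proof of Theorem 6: One Predictor for All Balls

Write $c=c_\ell$. Apply Lemma 12 to the first $n$ examples and condition on them.

By uniform continuity, we may round the labels, and the values of the members of $\mathcal F$, to finite sets while changing $\ell$ by at most $1/n$ uniformly. This changes each tail integral by at most $1/n$, which is absorbed below. Property (5) persists for the smaller label set. We therefore assume that $\mathcal Y$ is finite and that the members of $\mathcal F$ take finitely many values. Let $G$ be a finite $1/n$-net of $\Delta(\mathcal Y)$ in total variation.

*Linearization.* Fix $p\in G$ and an action $a$. By (5),
$$\max_\eta\min_{\lambda\in[0,1]}\bigl\{\ell(g_p,\eta)-c(1-\lambda)\ell(a,\eta)-c\lambda\ell(a,p)\bigr\}\le0.$$
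The expression is affine in each of $\eta$ and $\lambda$. The minimax theorem gives $\lambda=\lambda(p,a)\in[0,1]$ such that
$$\ell(g_p,\eta)\le c\bigl[(1-\lambda)\ell(a,\eta)+\lambda\ell(a,p)\bigr]\qquad\text{for all }\eta. \tag{11}$$

*The learner.* Let $\beta=\frac12\log(1+\gamma)$. For $h\in\mathcal F$ and $\theta\in\{0,\frac1n,\dots,1\}$, define
$$q=\ell(h(x),p),\qquad V=\lambda(p,h(x))\,\mathbb 1[q>(1+\gamma)\theta],$$
$$\zeta_{h,\theta}(x,p,y)=V\bigl[(1-e^{-\beta})q-\beta\ell(h(x),y)\bigr].$$
For $z\in[0,1]$ we have $e^{-\beta z}\le1-(1-e^{-\beta})z$. Hence, if $p$ is the net point nearest to $\eta$,
$$\mathbb E_{y\sim\eta}e^{\zeta_{h,\theta}}\le\exp\bigl((1-e^{-\beta})V[q-\ell(h(x),\eta)]\bigr)\le e^{1/n}.$$
Run Lemma 13 on the remaining $n$ examples. The number $M$ of tests satisfies $\log M\lesssim\Gamma_n$. With $p$ the averaged forecast, output
$$\hat g(x)=\mathbb E[g_p\mid X=x].$$

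*Calibration.* Fix a test. Let $a_t$ and $b_t$ be the averages of $Vq$ and $V\ell(h(x_t),y_t)$ over $p\sim\pi_t(x_t)$. Both lie in $[0,1]$. Let $\bar a_t,\bar b_t$ be their conditional means given the past. Lemma 13 gives
$$(1-e^{-\beta})\sum a_t\le\beta\sum b_t+C\Gamma_n .$$
The processes $\exp\sum[(1-e^{-\beta})\bar a_t-\beta a_t]$ and $\exp\sum[\beta b_t-(e^\beta-1)\bar b_t]$ are supermartingales. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ all tests satisfy
$$(1-e^{-\beta})\sum\bar a_t\le\beta\sum a_t+C\Gamma_n,\qquad\beta\sum b_t\le(e^\beta-1)\sum\bar b_t+C\Gamma_n .$$
Combine the three inequalities, using $\beta(e^\beta-1)/(1-e^{-\beta})^2\le e^{2\beta}=1+\gamma$. With $q'=q/(1+\gamma)$, the result for the averaged forecast is
$$\mathbb E\bigl[V(q'-e_h(X))\bigr]\le r,\qquad r=\frac{C\Gamma_n}{\gamma n}. \tag{12}$$

*Tail comparison.* Fix $h\in\mathcal F$. Write $\lambda=\lambda(p,h(X))$ and $Z=(1-\lambda)e_h+\lambda q'$. For each grid value $\theta$,
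$$\lambda(q'-\theta)_+=V(q'-\theta)\le\lambda(e_h-\theta)_++V(q'-e_h).$$
Convexity and (12) then give
$$\mathbb E(Z-\theta)_+\le\mathbb E\bigl[(1-\lambda)(e_h-\theta)_++\lambda(q'-\theta)_+\bigr]\le\mathbb E(e_h-\theta)_++r.$$
Rounding the minimizer in (4) up to the grid yields $T_Z\le T_{e_h}+r+1/n$.

By (11), $e_{\hat g}(X)\le(1+\gamma)c\,\mathbb E[Z\mid X]$. Lemmas 3 and 12 now give
$$T_{e_{\hat g}}\le(1+\gamma)c\,T_{e_h}+\frac{Cc\Gamma_n}{\gamma n}\qquad\text{for all }h\in\mathcal H.$$
This statement involves no ball. Lemma 3(2) converts it into the claim for every ball. ∎

### B.3 Proof of Proposition 7: ERM

By (10), with probability at least $1-\delta$, the ordinary excess error of $\hat h$ is at most $r=C\sqrt{\Gamma_n/n}$. Fix $h\in\mathcal H$ and let $D=\{x:\hat h(x)\ne h(x)\}$. Off $D$ the conditional losses agree, and on $D$ their sum is at least $1$. Hence
$$P(D)\le\mathbb E[(e_h+e_{\hat h})\mathbb 1_D]\le2\,\mathbb E[e_h\mathbb 1_D]+r.$$
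Let $Z$ equal $e_h$ off $D$ and $\mathbb E[e_h\mid D]$ on $D$. Then $Z$ is a conditional expectation of $e_h$, and $\mathbb E(e_{\hat h}-2Z)_+\le r$. Apply parts 2 and 3 of Lemma 3. ∎

### B.4 Hidden Types

All our lower bounds use random distributions of the following kind. The instance marginal is fixed and has a *diffuse part*, supported on finitely many points of mass at most $1/N$ each. Any remaining mass sits on an anchor with a fixed label.

Each point $x$ of the diffuse part independently receives a *type* from a fixed finite set, according to a law $\sigma_x$. The type determines $\eta(x)$. A *scenario* is a choice of the laws $\sigma_x$. Scenarios are *$m$-matched* if, at each $x$, the joint law of $m$ labels, averaged over the type, is the same in all of them.

**Lemma 14.** *Fix a learner that sees $n$ instances with $m$ labels each, and let $N\to\infty$.*

1. *Under $m$-matched scenarios, the laws of $\hat g$ differ by $o(1)$ in total variation.*
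2. *In any scenario, let $\psi:\mathcal X\to[0,1]$ be determined by $\hat g$ and supported on the diffuse part. For every type $s$,*
$$\mathbb E_X\bigl[\psi(X)\mathbb 1[X\text{ has type }s]\bigr]-\mathbb E_X\bigl[\psi(X)\sigma_X(s)\bigr]\to0\quad\text{in probability}.$$

*Proof.* With probability at least $1-n^2/N$, no diffuse point is sampled twice. On this event the sample has the same law in all scenarios, which proves part 1.

Given the sample and $\hat g$, the types of unsampled points are still independent with laws $\sigma_x$. Their contribution to the difference has mean zero and variance at most $1/N$. The sampled points contribute at most $n/N$. ∎

A failure probability averaged over the types is attained by some fixed assignment of types, and hence by some fixed $P$.

### B.5 Proof of Theorem 8: Optimality of the Constant

Since $c<c_\ell$, some $p$ admits no $g$ satisfying (5). By compactness of $\Delta(\mathcal A)$, there are pairs $(a_i,\eta_i)$, $i\le M$, and $\kappa>0$ such that
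$$\max_{i\le M}\{\ell(g,\eta_i)-cb_i\}\ge8\kappa\quad\text{for all }g\in\Delta(\mathcal A),\qquad b_i=\max\{\ell(a_i,\eta_i),\ell(a_i,p)\}. \tag{13}$$

*The scenarios.* Let $s_l=l\kappa/(cm)$ for $0\le l\le m$. Lagrange interpolation gives numbers $L_l$ with $\phi(1)=\sum_lL_l\phi(s_l)$ for every polynomial $\phi$ of degree at most $m$. In particular, $\sum_lL_l=1$.

The *ordinary* type $(j,l)$ has label law $p+s_l(\eta_j-p)$. Start from the uniform law on these $M(m+1)$ types. In scenario $i$, subtract $4\alpha L_l$ from the probability of type $(i,l)$, for each $l$. Give probability $4\alpha$ to a *marked* type with label law $\eta_i$. For small $\alpha>0$ this defines a probability law.

The probability of any $m$-tuple of labels under $p+s(\eta_i-p)$ is a polynomial in $s$ of degree at most $m$. The scenarios are therefore $m$-matched.

Take $\mu$ from (6). Using richness, spread mass $\mu$ uniformly over $N$ points, and put mass $1-\mu$ on the anchor. In scenario $i$, the conditional loss of $h_{a_i}$ is at most $b_i+\kappa/c$ on the diffuse part and zero on the anchor. Thus
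$$c\,\mathcal R_{\mathcal U}(h_{a_i};P)\le(cb_i+\kappa)\,\mathcal Q(\mu). \tag{14}$$

*The learner's risk.* Let $\bar g$ be the average of $\hat g(x)$ over the $N$ points. By (13) and Lemma 14(1), there is an $i$ such that, in scenario $i$, the inequality $\ell(\bar g,\eta_i)\ge cb_i+8\kappa$ has probability at least $1/M-o(1)$.

Let $B$ be the set of marked points. By Lemma 14(2), with probability $1-o(1)$,
$$P(B)\ge\alpha\mu\qquad\text{and}\qquad\mathbb E[e_{\hat g}\mid B]\ge\ell(\bar g,\eta_i)-\kappa.$$
When all three inequalities hold, Lemma 3(4) and (6) give
$$\mathcal R_{\mathcal U}(\hat g;P)\ge(1-\kappa)\,\mathcal Q(\mu)\,\mathbb E[e_{\hat g}\mid B]\ge(cb_i+6\kappa)\,\mathcal Q(\mu).$$
Comparing with (14), no sample size suffices for $\varepsilon=\kappa\mathcal Q(\mu)$ and $\delta=1/(2M)$.

*Deterministic predictors.* Let $p$ be uniform on labels $1,2$. Take $a_i=i$ and $\eta_i=\delta_i$, so that $b_i=1/2$, and put $8\kappa=1-c/2$. Use the same construction.

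Any deterministic $\hat g$ differs from some $i\in\{1,2\}$ on at least half of the $N$ points. By Lemma 14, in some scenario $i$, with probability at least $1/2-o(1)$, the marked points at which $\hat g\ne i$ have mass at least $\alpha\mu$. The conditional loss there is $1$. Therefore
$$\mathcal R_{\mathcal U}(\hat g;P)\ge(1-\kappa)\mathcal Q(\mu)=(cb_i+7\kappa)\mathcal Q(\mu),$$
and (14) finishes the proof as before. ∎

### B.6 Proof of Proposition 9

Take the uniform marginal on $N$ points at which two hypotheses disagree. Relabel at each point so that these hypotheses are the constants $h_0=0$ and $h_1=1$. Since $\mathcal Q(\beta)>2\beta$, we can choose
$$\frac1{2-2\beta}<z<\frac1{2-\mathcal Q(\beta)}.$$
Then $p:=1-z(1-\beta)<1/2$ and $2\kappa:=1-2z+z\mathcal Q(\beta)>0$.

In the first scenario, every point has label $1$ with probability $p$. In the second, a point is marked with probability $\beta$ and then has label $1$ surely. Unmarked points have label $0$ with probability $z$. The two scenarios are $1$-matched. Let $t$ be the average probability with which $\hat g$ predicts $1$.

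In the first scenario, $h_0$ has robust risk $p$, while $\hat g$ has robust risk at least its mean loss $p+t(1-2p)$.

In the second, $h_1$ has robust risk at most $z$. By Lemma 14(2), the mean of $e_{\hat g}$ is at least $1-t-o(1)$ on the marked points and at least $1-z-t-o(1)$ on the others. Lemma 3 gives
$$\mathcal R_{\mathcal U}(\hat g;P)\ge1-z+z\mathcal Q(\beta)-t-o(1)=z+2\kappa-t-o(1).$$

One of the events $t\ge\kappa$ and $t<\kappa$ has probability at least $1/2-o(1)$ in both scenarios. So, in some scenario, the excess risk is at least $\kappa(1-2p)-o(1)$ with probability at least $1/2-o(1)$. This bound does not depend on $n$, and robust risks are at most $1$. Hence $c_{\mathcal U}(\mathcal H)>1$. ∎

### B.7 Proof of Theorem 10: Every Ball

*Upper bound.* Let $c>c_{\ell,\mathcal U}$ and $\tau\in(0,1)$. Take $\mathcal F$ from Lemma 12 and a finite $\tau$-net $G$ of $\Delta(\mathcal Y)$. For $h\in\mathcal F$, $p_0\in G$, $a\in\mathcal A$ and $y_0\in\mathcal Y$, use the tests
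$$n^{-1/2}\,\mathbb 1[p=p_0,\ h(x)=a]\,\bigl(\pm(p(y_0)-\mathbb 1[y=y_0])-\tau\bigr).$$
At the net point nearest to $\eta$, each test has nonpositive mean and a range of length at most $n^{-1/2}$. Hoeffding's lemma verifies the hypothesis of Lemma 13.

Apply Azuma's inequality to each test and sum over $p_0,a,y_0$. For $n$ large, independently of $P$, the averaged forecast satisfies with high probability
$$\mathbb E\bigl\|\mathbb E[\eta(X)\mid p,h(X)]-p\bigr\|_1\le2|\mathcal Y|\tau\qquad\text{for all }h\in\mathcal F.$$
From fresh examples, form an empirical law $\hat\nu$ of $p$ within total variation $\tau$ of the true law. Choose $\varphi$ satisfying (7) for $\hat\nu$, extend it arbitrarily to $G$, and output $\hat g(x)=\mathbb E[\varphi(p)\mid X=x]$. By Lemma 3(3),
$$\mathcal R_{\mathcal U}(\hat g;P)\le\mathcal R\bigl(\ell(\varphi(p),\eta(X))\bigr).$$

Fix $h\in\mathcal F$. We turn $(p,a,\eta)=(p,h(X),\eta(X))$ into a refinement of $\hat\nu$ in three steps.

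1. Given $(p,a)$, a maximal coupling supplies a Markov kernel on $\mathcal Y$ that carries $\mathbb E[\eta\mid p,a]$ to $p$. Apply this kernel to $\eta$. Its conditional mean becomes $p$, and the expected mass moved is at most $|\mathcal Y|\tau$.
2. Replace $\eta$ by its conditional expectation given $p$, $a$ and its nearest net point. The support becomes finite, and $\eta$ moves by at most $2\tau$.
3. Change the law of $p$ to $\hat\nu$, keeping the conditional law of $(a,\eta)$. Under a suitable coupling, the triple changes with probability at most $\tau$.

Both random variables in (7) move by $O(|\mathcal Y|\tau)$ in $L^1$. By Lemma 3(2),
$$\mathcal R_{\mathcal U}(\hat g;P)\le c\,\mathcal R_{\mathcal U}(h;P)+(1+c)\,\mathcal Q(C|\mathcal Y|\tau).$$
Passing from $\mathcal F$ to $\mathcal H$ adds $c\,\mathcal Q(C\Gamma_n/n)$. Both errors can be made arbitrarily small.

*Lower bound.* Let $1\le c<c_{\ell,\mathcal U}$. By compactness, there are a law $\nu$, refinements indexed by $i\le M$, and $\kappa>0$ such that every $\varphi$ violates (7) by at least $3\kappa$ on one of them. Choose $J$ with $\mathcal Q(\sqrt{|\mathcal A|/J})\le\kappa$.

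An instance is $x=\bigl(p,(a_{ij})_{i\le M,\,j\le J},z\bigr)$, with $z\in\mathbb N$. The class consists of the $MJ$ coordinate maps $h_{ij}(x)=a_{ij}$. Let $p\sim\nu$, and let $z$ be independent and uniform on $\{1,\dots,N\}$. Given $p$, the $a_{ij}$ are independent, and $a_{ij}$ has the conditional law of $a$ in refinement $i$.

In scenario $(i,j)$, the type $\eta(x)$ is drawn from the conditional law of $\eta$ given $(p,a)=(p,a_{ij})$ in refinement $i$. Its mean is $p$, so the scenarios are $1$-matched.

Given $\hat g$, put $\varphi(p)=\mathbb E[\hat g(X)\mid p]$, and choose a refinement $i$ on which $\varphi$ violates (7) by $3\kappa$. The functions $\mathbb E[\hat g\mid p,a_{ij}]-\varphi(p)$, $j\le J$, are projections of $\hat g$ onto mutually orthogonal subspaces of $L^2(\mathbb R^{\mathcal A})$. By Bessel's inequality, one of them has squared norm at most $1/J$. Select such a $j$.

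By Lemma 14(1), some pair $(i,j)$ is selected with probability at least $1/(MJ)-o(1)$ in its own scenario. In that scenario, Lemma 14(2) shows that the law of $(p,a_{ij},\eta(X))$ tends to refinement $i$, and that
$$\mathbb E[\hat g\mid p,a_{ij},\eta]-\mathbb E[\hat g\mid p,a_{ij}]\to0,$$
both in probability. Conditioning $e_{\hat g}$ on $(p,a_{ij},\eta)$ and using Lemma 3 gives
$$\mathcal R_{\mathcal U}(\hat g;P)\ge c\,\mathcal R_{\mathcal U}(h_{ij};P)+3\kappa-\mathcal Q\bigl(\sqrt{|\mathcal A|/J}\bigr)-o(1).$$
So this finite class is not $c$-learnable. ∎

### B.8 Proof of Theorem 11: Factor One

For a law $\nu$ on $[0,1]$, put $S_\nu(\theta)=\nu((\theta,1])$ and $F_\nu(\theta)=\int(z-\theta)_+\,d\nu(z)$. Let $T_\nu$ be its tail integral.

**Lemma 15 (Stability).** *Let $r\in(0,1]$. Suppose that $|F_\nu(\theta)-F_{\nu'}(\theta)|\le\sqrt{\beta r}$ whenever $\beta\ge\max\{r,S_\nu(\theta),S_{\nu'}(\theta)\}$. Then*
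$$|\mathcal R(\nu)-\mathcal R(\nu')|\le16\int_0^1\mathcal Q(r/s^2)\,ds.$$

*Proof.* Fix $\alpha\ge r$. Let $\theta_*$ be the least $\theta\ge0$ with $S_\nu(\theta)\le\alpha$, so that $T_\nu(\alpha)=\alpha\theta_*+F_\nu(\theta_*)$. For $i\ge1$, let $\theta_i$ be the least $\theta\ge\theta_*$ with $S_{\nu'}(\theta)\le2^i\alpha$. These numbers are nonincreasing and eventually equal $\theta_*$.

On $[\theta_{i+1},\theta_i)$ we have $S_{\nu'}-S_\nu\ge2^{i-1}\alpha$. Integrating, and using the hypothesis at both endpoints, gives
$$2^{i-1}\alpha(\theta_i-\theta_{i+1})\le2\sqrt{2^{i+1}\alpha r}.$$
Summing over $i$ yields $\theta_1-\theta_*\le14\sqrt{r/\alpha}$. Therefore
$$T_{\nu'}(\alpha)\le\alpha\theta_1+F_\nu(\theta_1)+\sqrt{2\alpha r}\le T_\nu(\alpha)+16\sqrt{\alpha r}.$$
For $\alpha<r$, use $T_{\nu'}(\alpha)\le\alpha$.

Let $Z=\min\{1,\sqrt{r/U}\}$ with $U$ uniform on $[0,1]$. Then $T_Z(\alpha)\ge\min\{\alpha,\sqrt{\alpha r}\}$, so $T_{\nu'}\le T_\nu+16T_Z$. Parts 1 and 4 of Lemma 3, and symmetry, finish the proof. ∎

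We now prove the theorem. Attaching uniform variables as in (1), we may assume that the loss class is binary with VC dimension at most $d$. We may also assume $r<1$, since the claim is otherwise trivial.

*The design.* Let $N=4^J$, where $J$ is maximal subject to $JN\le n$. Then $N\gtrsim n/\log(en)$, and $N\ge\max\{d,4\}$ if $C$ is large. For $1\le j\le J$, draw $N_j=N4^{-j}$ environments, with $4^j$ examples from each.

Put $\Lambda=\sqrt{\log N}\ge1$ and $\Delta_j=2^{-j}\Lambda$. Within one environment, let $L_j$ be the empirical loss of $h$ on the first $4^j$ examples, minus $\Delta_j$. Note that $L_0\le0$. For $\theta\in[0,1]$, let $D_j$ be
$$(L_j-\theta)_+-(L_{j-1}-\theta)_+,$$
clipped to $[-4\Delta_j,4\Delta_j]$. For $0\le i\le J$, let $\hat F_{h,i}(\theta)$ be the sum, over $1\le j\le i$, of the average of $D_j$ on the environments of level $j$.

*Bias.* Let $\nu_h$ be the law of $e_h(E)$, and put $\beta=S_{\nu_h}(\theta)$. By Hoeffding's inequality, $L_j\in[e_h-2\Delta_j,e_h]$ except with probability $2/N^2$. When this holds for both $j$ and $j-1$, the clipping is inactive, and $D_j=0$ unless $e_h>\theta$. Telescoping gives
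$$|\mathbb E\hat F_{h,i}(\theta)-F_{\nu_h}(\theta)|\le2\Delta_i\beta+CJ/N^2,\qquad\mathbb P(D_j\ne0)\le\beta+4/N^2 .$$

*Uniform deviation.* For $0\le s<4\Delta_j$,
$$\{D_j>s\}=\{L_j>\theta+s\}\cap\{L_j-L_{j-1}>s\},$$
and $\{D_j<-s\}$ has the symmetric form. Any $2N_j$ environments of level $j$ contain $2N$ examples. So, as $h,\theta,s$ vary, these sets have at most $2(2eN/d)^d(2N+1)^2$ traces.

Apply (10) at each level with confidence $\delta/J$, and integrate over $s$. The average of $D_j$ then deviates from its mean by $O\bigl(\Delta_j(\sqrt{\beta\Gamma_n/N_j}+\Gamma_n/N_j)\bigr)$. Summing over $j\le i$ and adding the bias, the total error is
$$O\Bigl(\Lambda\bigl[2^{-i}\beta+J\sqrt{\beta\Gamma_n/N}+2^i\Gamma_n/N\bigr]\Bigr).$$
By the arithmetic–geometric mean inequality, with probability at least $1-\delta$, for every $h$ the law $\nu=\nu_h$ satisfies
$$|\hat F_{h,i}(\theta)-F_\nu(\theta)|\le C\Lambda\Bigl(2^{-i}S_\nu(\theta)+\frac{2^iJ^2\Gamma_n}N\Bigr)\qquad\text{for all }i,\theta. \tag{15}$$

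*The learner.* For each of the finitely many loss patterns of $\mathcal H$ on the sample, choose a law $\hat\nu_h$ satisfying (15). Output a hypothesis minimizing $\mathcal R(\hat\nu_h)$. If some pattern admits no such law, output any hypothesis.

On the event above, both $\nu_h$ and $\hat\nu_h$ satisfy (15). Suppose that $\beta\in[r,1]$ bounds both of their tails at $\theta$. Choose $i\in\{0,\dots,J\}$ with $2^i\asymp\sqrt{\beta N/(J^2\Gamma_n)}$. Then
$$|F_{\nu_h}(\theta)-F_{\hat\nu_h}(\theta)|\le C\Lambda J\sqrt{\beta\Gamma_n/N}\le\sqrt{\beta r},$$
provided the constant in $r$ is large. Lemma 15 therefore applies to every $h$, and the excess risk is at most twice its bound.

*Cressie–Read balls.* Put $r'=\rho^{1/(k-1)}r$, and suppose that $r'\le1$. By (2),
$$\int_0^1\mathcal Q(r/s^2)\,ds\lesssim_k\int_0^1\Bigl[\min\Bigl\{1,\frac r{s^2}\Bigr\}+\min\Bigl\{1,\frac{r'}{s^2}\Bigr\}^{1/k_\star}\Bigr]ds\lesssim_k\sqrt r+(r')^{1/\max\{k_\star,2\}}\log\frac e{r'} .$$
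Solving for $n$ gives the stated sample size. ∎

### B.9 Proof of Theorem 2

*Part 1.* Let $\operatorname{diam}\mathcal H=D<\infty$. Fix $h_0\in\mathcal H$ and $\tau>0$ with $\mathcal Q(D\tau)\le\varepsilon/2$. Predict the majority label at each point sampled at least $\tau n/2$ times, and follow $h_0$ elsewhere.

There are at most $2/\tau$ frequently sampled points. For large $n$, independently of $P$, two things hold with probability at least $1-\delta$. These points include every atom of mass at least $\tau$, and at each of them the prediction is within $\varepsilon/2$ of the best conditional loss. Then, for every $h\in\mathcal H$, we have $e_{\hat g}\le e_h+\varepsilon/2$ outside a set of mass at most $D\tau$. Lemma 3 bounds the excess risk by $\varepsilon$.

Next, suppose that $P$ is realizable, so that the optimal robust risk is zero. Rounding $\hat g$ to its likelier label at most doubles its conditional loss. Hence any $c$-learner yields a classifier whose ordinary error $p$ satisfies
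$$p\le\mathcal Q(p)\le2\varepsilon. \tag{16}$$
By the classical VC lower bound, this is impossible for small $\varepsilon,\delta$ when $d=\infty$.

*Part 2.* The upper bounds follow from Theorem 6 and Propositions 5 and 7. The strict lower bound follows from Proposition 9, since (2) and (3) give $\mathcal Q(\beta)/\beta\to\infty$ as $\beta\downarrow0$.

The class is rich. To see this, take two hypotheses that disagree at $2N$ points. If they agree somewhere, that point supplies the anchor. Otherwise, a third hypothesis agrees somewhere with each of them, and disagrees with one of them at $N$ points.

It remains to verify (6) for given $\alpha$ and $\kappa$.

- For $k=1$, it follows from (3) with $\mu$ small.
- For $k>1$, the equation in (2) gives $\mathcal Q(p)\sim(k(k-1)\rho)^{1/k}p^{1/k_\star}$. Thus $\mathcal Q(\alpha\mu)/\mathcal Q(\mu)\to\alpha^{1/k_\star}$ as $\mu\downarrow0$, and this exceeds $1-\kappa$ for $k$ near $1$.
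- For large $\rho$ we have $p_c\le\alpha$, so $\mu=1$ works.

Theorem 8 now gives the equalities and the limits.

*Part 3.* By (2), for small $\varepsilon$, the largest $p$ with $\mathcal Q(p)\le\varepsilon$ satisfies $1/p\asymp_k\Psi^{\rm real}$. Theorem 6, with a fixed $\gamma$, shows that
$$O_{k,c}\Bigl(\Psi^{\rm real}\bigl(d\log(e\Psi^{\rm real})+\log(1/\delta)\bigr)\Bigr)$$
examples suffice. Conversely, when $|\mathcal H|\ge3$, realizable learning to error $p$ requires $\Omega((d+\log(1/\delta))/p)$ examples (see Hanneke, 2016). Together with (16), this gives the lower bound.

*Part 4.* This is Theorem 11 with $E=X$. ∎

## References

E. Aigner-Horev, D. Rosenberg, and R. Weiss. The sample complexity of distributionally robust PAC learning under Cressie–Read divergences. arXiv:2608.04686, 2026.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

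O. Bousquet, D. Kane, and S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.

N. Cesa-Bianchi, E. Dichterman, P. Fischer, E. Shamir, and H. U. Simon. Sample-efficient strategies for learning in the presence of noise. *Journal of the ACM*, 1999.

J. Duchi, T. Hashimoto, and H. Namkoong. Distributionally robust losses for latent covariate mixtures. *Operations Research*, 2023.

M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. *ITCS*, 2022.

V. Gupta, C. Jung, G. Noarov, M. Pai, and A. Roth. Online multivalid learning: means, moments, and prediction intervals. *ITCS*, 2022.

N. Haghtalab, M. I. Jordan, and E. Zhao. On-demand sampling: learning optimally from multiple distributions. *NeurIPS*, 2022.

S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 2016.

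U. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.

W. Hu, G. Niu, I. Sato, and M. Sugiyama. Does distributionally robust supervised learning give robust classifiers? *ICML*, 2018.

M. P. Kim, C. Kern, S. Goldwasser, F. Kreuter, and O. Reingold. Universal adaptability: target-independent inference that competes with propensity scoring. *PNAS*, 2022.

D. Levy, Y. Carmon, J. Duchi, and A. Sidford. Large-scale methods for distributionally robust optimization. *NeurIPS*, 2020.

M. Li, H. Namkoong, and S. Xia. Evaluating model performance under worst-case subpopulations. *NeurIPS*, 2021.

R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2000.

H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference*, 2000.

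A. Subbaswamy, R. Adams, and S. Saria. Evaluating model robustness and stability to dataset shift. *AISTATS*, 2021.

K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

Z. Zhang, W. Zhan, Y. Chen, S. S. Du, and J. D. Lee. Optimal multi-distribution learning. *COLT*, 2024.

Z. Zhou and W. Liu. Sample complexity for distributionally robust learning under chi-square divergence. *JMLR*, 2023.
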